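# The Guaranteed Fraction of Oracle Savings in Ridge-type Shrinkage Estimation of a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge-type shrinkage estimators of a $p\times n$ normal mean matrix contain weights and a ridge parameter whose best values depend on the unknown mean. We ask what fraction of the risk reduction of the best choice can be guaranteed by a single estimator at every mean matrix. Put $\nu=|n-p-1|+1$. If $\nu\le3$, or if $\nu$ exceeds an absolute constant, the answer is exactly $(1-2/\nu)_+^2$, whatever the size of the matrix. For the finitely many remaining values of $\nu$, it lies between $1/9$ and this number. The formula can fail for the wider class of monotone singular value shrinkers, but for that class a closed-form estimator guarantees the fraction $1-O(\nu^{-2/3})$.

## 1 Introduction

When a mean matrix is large, the benefit of shrinkage depends strongly on how its singular values are shrunk. The James-Stein estimator multiplies all of them by a common factor, while the estimators of Efron and Morris (1972, 1976) treat them separately. Yuasa and Kubokawa (2019) joined these extremes by a ridge parameter. For a given ridge, they chose the weights by Stein's unbiased risk estimate (SURE), gave conditions for minimaxity, and proved that the weights are asymptotically optimal in a Bayesian model. They left the choice of the ridge open. This paper determines how much is necessarily lost by not knowing the best ridge and weights.

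Let $x_i\sim\mathcal N_p(\theta_i,\Sigma)$, $i=1,\dots,n$, be independent, with $n\ge2$. The matrix $\Sigma$ is known, so we take $\Sigma=I$. Write $X=(x_1,\dots,x_n)$, $\Theta=(\theta_1,\dots,\theta_n)$, $\overline X=\bar x\mathbf 1_n^\top$ and $W=(X-\overline X)(X-\overline X)^\top$. The loss is $L(\Theta,\widehat\Theta)=|\widehat\Theta-\Theta|^2/(np)$, where $|\cdot|$ is the Frobenius norm. The ridge-type estimators are
$$X-\{a(W+\hat\alpha I)^{-1}+b(\operatorname{tr}W)^{-1}I\}(X-\overline X),\qquad \hat\alpha=c\ \text{ or }\ c\operatorname{tr}W.\tag{1.1}$$
We consider $\widehat\Theta_g=X-g(W)(X-\overline X)$ for $g$ in three classes $\mathcal R_1\subset\mathcal R\subset\mathcal M$:

- $\mathcal R_1$ consists of the single ridges $a/(\ell+\alpha)$, with $a\ge0$ and $\alpha>0$.
- $\mathcal R$ consists of all finite sums $b+\sum_ka_k/(\ell+\alpha_k)$, with $a_k,b\ge0$ and $\alpha_k>0$.
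- $\mathcal M$ consists of all bounded, nonnegative, nonincreasing functions.

Define the *saving* of an estimator by
$$S(\Theta,\widehat\Theta)=np\{E[L(\Theta,X)]-E[L(\Theta,\widehat\Theta)]\}.$$
The *guaranteed fraction* $\rho(\mathcal C)$ of a class $\mathcal C$ is the supremum of those $\rho$ for which some estimator $\widehat\Theta$, of any form, satisfies
$$S(\Theta,\widehat\Theta)\ge\rho\,\sup_{g\in\mathcal C}S(\Theta,\widehat\Theta_g)\quad\text{for every }\Theta.\tag{1.2}$$
Any such estimator with $\rho\ge0$ is minimax. If $\rho$ is near one, it is also nearly as good as the oracle choice of $g$, with no assumption on $\Theta$.

Our main result is that, for $\nu=|n-p-1|+1$,
$$\rho(\mathcal R_1)=\rho(\mathcal R)=\rho_\nu:=(1-2/\nu)_+^2\tag{1.3}$$
whenever $\nu\le3$ or $\nu\ge\nu_0$, where $\nu_0$ is an absolute constant. In these cases the answer depends on the dimensions only through their difference, and competing with any number of ridges costs no more than competing with one. When $n-1=p$, no positive fraction can be guaranteed, although (1.1) can be minimax there.

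The closest earlier result that we know is that of Matsuda (2022), who compares the Efron-Morris estimator with the best linear estimator. His proof gives the fraction $\{(\nu-2)/\max(p,n-1)\}^2$ for that benchmark, which does not approach one when $p$ and $n$ are comparable. The oracle inequalities for SURE tuning in Tibshirani and Rosset (2019) and Bellec and Zhang (2021) have additive remainders, so they do not give (1.2) where the saving is small. Asymptotically optimal nonlinear rules were obtained by Gavish and Donoho (2017) for low rank, and by Troiani et al. (2022) and Chakraborty and Xue (2026) in Bayesian models. The idea of measuring performance by a ratio of savings is due to Efron and Morris.

Section 2 gives bounds valid in all dimensions, which settle $\nu\le3$. Section 3 constructs an estimator attaining (1.3) for $\nu\ge\nu_0$. Section 4 treats the class $\mathcal M$, and Section 5 states what remains open. The longer proofs are in the Appendix.

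## 2 Bounds on the Guaranteed Fraction in Any Dimension

### 2.1 Unbiased estimation of the saving

Let the columns of $O_1$ be an orthonormal basis of $\mathbf 1_n^\perp$, and put $Y=XO_1$ and $\xi=\Theta O_1$. Since $g(YY^\top)Y=Yg(Y^\top Y)$, we may transpose if necessary and regard $Y$ as an $r\times(r+\nu-1)$ matrix, where $r=\min(p,n-1)$.

Let $\Omega$ be the set of matrices with distinct positive singular values. On $\Omega$ write $YY^\top=H\operatorname{diag}(\ell_i)H^\top$, with the eigenvalues in *increasing* order, $0<\ell_1<\dots<\ell_r$. Put
$$T=\sum_{i}\frac1{\ell_i},\qquad T_2=\sum_{i\ge2}\frac1{\ell_i},\qquad B=\sum_i\frac{(\nu+2i-2)^2}{\ell_i},\qquad U(t)=\sum_i\frac1{\ell_i+t}.$$

The estimators we construct leave $\overline X$ unchanged and estimate $\xi$ by $Y-F$, where
$$F=H\operatorname{diag}\Big(\frac{\nu-2+h_i}{\ell_i}\Big)H^\top Y\tag{2.1}$$
and the $h_i$ are functions of $\boldsymbol\ell=(\ell_1,\dots,\ell_r)$. The choice $h=0$ is the Efron-Morris estimator. Stein's formula (Yuasa and Kubokawa, 2019, Theorem A.1) gives, for $G=2\operatorname{div}F-|F|^2$,
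$$G=(\nu-2)^2T+\Gamma(h),\qquad \Gamma(h)=4\sum_i\frac{\partial h_i}{\partial\ell_i}+4\sum_{i<j}\frac{h_j-h_i}{\ell_j-\ell_i}-\sum_i\frac{h_i^2}{\ell_i}.\tag{2.2}$$

For a function $f$ of one variable, write $f_i=f(\ell_i)$, $f[i,j]=(f_j-f_i)/(\ell_j-\ell_i)$ and $f[i,i]=f'(\ell_i)$. Then
$$\Gamma(f)=2\Lambda(f)-\|f\|^2,\qquad \Lambda(f)=2\sum_{i\le j}f[i,j],\qquad \|f\|^2=\sum_if_i^2/\ell_i.$$

Call $g$ *smooth* if it has a bounded continuous derivative on $[0,\infty)$. For such $g$ put $\psi(\ell)=\ell g(\ell)$, and let $G_g$ be (2.2) with $h=\psi-(\nu-2)$. Define
$$G^*_{\mathcal C}(Y)=\sup\{G_g(Y):g\in\mathcal C\text{ smooth}\}\ge0.$$
This is the saving reported by SURE after optimization over the whole class.

**Lemma 2.1.** (i) *For each of the three classes and every $g\in\mathcal C$, $S(\Theta,\widehat\Theta_g)\le E[G^*_{\mathcal C}]$.*

(ii) *If $\nu\ge3$, $F$ is locally Lipschitz on $\Omega$ and $G\ge0$ almost everywhere, then the saving of $Y-F$ is at least $E[G]$.*

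Hence (1.2) follows from the pointwise inequality $G\ge\rho G^*_{\mathcal C}$.

### 2.2 Upper and lower bounds

The upper bound comes from means that have one singular value far below the others.

**Theorem 2.1.** *For all $n$ and $p$, $\rho(\mathcal M)\le\rho(\mathcal R)\le\rho(\mathcal R_1)\le\rho_\nu$.*

For lower bounds we need to control $G^*_{\mathcal M}$.

**Lemma 2.2.** *Suppose that $k_{ij}+k_{ji}=2$ and $k_{ij}\ge-2\ell_i/(\ell_j-\ell_i)$ for all $i<j$. Then*
$$G^*_{\mathcal M}\le\sum_i\Big(\nu+\sum_{j\ne i}k_{ij}\Big)^2\Big/\ell_i.$$
*In particular, $G^*_{\mathcal M}\le B$.*

*Proof.* Since $g$ is nonincreasing, $\psi'\le g$, and for $i<j$,
$$2\psi[i,j]=2g_j-\frac{2\ell_i}{\ell_j-\ell_i}(g_i-g_j)\le k_{ij}g_i+k_{ji}g_j.$$
Thus $G_g\le\sum_i\{2(\nu+\sum_{j\ne i}k_{ij})g_i-\ell_ig_i^2\}$, and we maximize each term. The last assertion is the case $k_{ij}=0$ for $i<j$. $\square$

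Weights that depend only on the order of the eigenvalues, as in Dey and Srinivasan (1985), already give a universal fraction.

**Proposition 2.1.** *For $\nu\ge3$, the estimator (2.1) with $h_i=i-1$ satisfies $G\ge B/9$. Hence $\rho(\mathcal M)\ge1/9$.*

*Proof.* From $\ell_j-\ell_i\le\ell_j$ we get $\Gamma(h)\ge\sum_j(j^2-1)/\ell_j$. With $a=\nu-2\ge1$,
$$9(a^2+j^2-1)-(a+2j)^2=2(a-j)^2+6a^2+3j^2-9\ge0.\qquad\square$$

Since $\rho_1=\rho_2=0$ and $\rho_3=1/9$, this proves (1.3) for $\nu\le3$. When $r=1$ and $\nu\ge3$, the same estimator has $G=\rho_\nu B$. So (1.3) holds for every $\nu$ when $r=1$.

The familiar estimators have no such universal guarantee. Let $\nu\ge3$ and $r\ge2$. At $\Theta=0$, the Efron-Morris estimator obtains only the fraction $(\nu-2)/(r+\nu-1)$.

The James-Stein estimator, and the estimators of Yuasa and Kubokawa with $\hat\alpha=c\operatorname{tr}W$, guarantee the fraction zero. They have $|F|=O(1/|Y|)$, so their savings vanish as $|\xi|\to\infty$. For $\xi$ of rank one, however, $\ell_1$ is bounded by a $\chi^2_{r+\nu-1}$ variable. Letting $\alpha\to0$ with $a=\nu-2$ shows that the oracle ridge then saves at least $(\nu-2)^2/(r+\nu-1)$.

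## 3 An Estimator Attaining the Upper Bound

**Theorem 3.1.** *There is an absolute constant $\nu_0$ such that, for all $\nu\ge\nu_0$ and all $r\ge2$, the estimator $\widehat\Theta^*$ defined in (3.4) satisfies $G\ge\rho_\nu G^*_{\mathcal R}$ almost everywhere. Consequently $\rho(\mathcal R_1)=\rho(\mathcal R)=\rho_\nu$, and $\widehat\Theta^*$ attains this fraction.*

The construction is guided by the identity
$$(\nu-2)^2T=\rho_\nu\{(\nu-2)^2T+4(\nu-1)T\}.\tag{3.1}$$
It allows us to fall short of the oracle by $4(\nu-1)/\ell_i$ for each eigenvalue. The smallest eigenvalue may need all of its allowance. We show that the others need at most about three quarters of theirs.

Put
$$K=\nu^{1/12},\qquad d=K^{1/10},\qquad \tau=1/(\nu d),\qquad s=121,$$
and let $Df(\ell)=\ell f'(\ell)$. The estimator has three parts.

**The larger eigenvalues.** Here we use a penalized SURE, in the spirit of the score estimator of Cox (1985). Let $\kappa(x)=2/(x^3+x^{-3})$ and $w(\ell)=\sum_i\ell_i^{-1}\kappa(\ell/\ell_i)$, and define
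$$\Pi(f)=\tau\int_0^\infty\sum_{j=0}^s(D^jf)^2\,w(\ell)\frac{\mathrm d\ell}{\ell},\qquad Q(f)=\|f\|^2+\Pi(f).$$
Let $\mathcal H$ be the space of functions that are locally in the Sobolev space $H^s$, vanish on $(0,1]$, and have $\Pi(f)<\infty$. The space does not depend on $\boldsymbol\ell$, and $Q$ makes it a Hilbert space. Define
$$\hat f=\arg\max_{f\in\mathcal H}\{2\Lambda(f)-Q(f)\},\qquad h^H_i=\hat f(\ell_i).\tag{3.2}$$

**The lowest cluster.** For $1\le q\le r$, let $N=q(q+1)/2$, $\bar\ell=q^{-1}\sum_{i\le q}\ell_i$ and $y=\nu\sum_{i\le q}(\ell_i-\bar\ell)^2/\bar\ell^2$. Put $h_i^L=0$ for $i>q$, and for $i\le q$ put
$$h^L_i=\nu\varphi(y)\frac{\ell_i-\bar\ell}{\bar\ell},\qquad \varphi(y)=\begin{cases}2N/(y+2N),&q\le3,\\ \min(1,2N/y),&q\ge4.\end{cases}\tag{3.3}$$
Note that $h^L=0$ when $q=1$. Let $h^{(q)}=h^H+\mathbf 1\{\ell_1<1\}h^L$.

**The choice of scale and cluster.** Fix Lipschitz functions $\gamma_1,\gamma_2$ with values in $[0,1]$ such that:

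- $\gamma_1=1$ on $[1,2^6]$ and $\gamma_1=0$ outside $[1/2,2^7]$;
- $\gamma_2=0$ on $[1/2,2]$ and $\gamma_2=1$ outside $[1/4,4]$.

For $k\in\mathbb Z$, let $\eta_k$ be proportional to $\gamma_1(2^kT_2/K)\gamma_2(2^{-k}\ell_1)$, with $\sum_k\eta_k^2=1$. Before normalization, at least one term equals one and at most nine are nonzero.

Next put
$$\theta_j=\frac\pi2\min\{1,(K^3\log(\ell_{j+1}/\ell_j)-1)_+\}\quad(j<r),\qquad \theta_r=\frac\pi2,$$
and $\zeta_q=\sin\theta_q\prod_{j<q}\cos\theta_j$, so that $\sum_q\zeta_q^2=1$. Then $\widehat\Theta^*$ is the estimator (2.1) with
$$h^*(\boldsymbol\ell)=\sum_{k,q}\eta_k^2\,\zeta_q^2\;h^{(q)}(2^{-k}\boldsymbol\ell).\tag{3.4}$$

**Corollary 3.1.** *Under the conditions of Theorem 3.1, $\widehat\Theta^*$ is minimax. With $R^*(\Theta)=\inf_{g\in\mathcal R}E[L(\Theta,\widehat\Theta_g)]$, it satisfies*
$$E[L(\Theta,\widehat\Theta^*)]\le R^*(\Theta)+\frac{4(\nu-1)}{\nu^2}\{1-R^*(\Theta)\}\quad\text{for every }\Theta.$$
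*No estimator satisfies this with a smaller coefficient.*

The guarantee also holds against (1.1) for all constants $a,b\ge0$ and $c>0$. Indeed, the dependence on $\operatorname{tr}W$ only lowers the derivatives in (2.2), so those estimators have $G\le G^*_{\mathcal R}$.

## 4 A Relation with Monotone Singular Value Shrinkage

The class $\mathcal M$ contains soft and hard thresholding, the positive parts of the rules in $\mathcal R$, and the rule of Gavish and Donoho (2017). Formula (1.3) does not extend to it.

**Proposition 4.1.** *If $r\ge2$ and $\nu$ exceeds an absolute constant, then $\rho(\mathcal M)<\rho_\nu$.*

Nevertheless, $\rho(\mathcal M)\to1$ as $\nu\to\infty$, uniformly in $r$. Let $\vartheta=\nu^{-2/3}$, and consider (2.1) with
$$h_i=2\cos\vartheta\sum_j\frac{\ell_i(\ell_i-\ell_j)}{(\ell_i-\ell_j)^2+4\ell_i\ell_j\sin^2\vartheta}.\tag{4.1}$$
This adds to the Efron-Morris rule a sum of ridges with the complex parameters $-e^{\pm2\mathrm i\vartheta}\ell_j$. It is a variant of the smoothed Stein shrinker of Ledoit and Wolf (2022), which Chakraborty and Xue (2026) applied to mean matrices. Their optimality results are asymptotic and assume a bounded population spectrum. The following result holds at every $\Theta$.

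**Theorem 4.1.** *There is an absolute constant $C_0$ such that, whenever $C_0\nu^{-2/3}<1$, the estimator given by (4.1) satisfies $G\ge(1-C_0\nu^{-2/3})G^*_{\mathcal M}$. It is therefore minimax and guarantees the fraction $1-C_0\nu^{-2/3}$ for $\mathcal M$.*

## 5 Concluding Remarks

We have determined the guaranteed fraction of the ridge classes for matrices of every size, apart from finitely many values of $|n-p-1|$. For $4\le\nu<\nu_0$ and $r\ge2$, we have not proved equality in $1/9\le\rho(\mathcal R)\le\rho_\nu$.

The constant $\nu_0$ has not been computed, and our proof would give a very large value. The estimator (3.4) therefore serves to identify the optimum, whereas (4.1) and the estimator of Proposition 2.1 are easy to compute. The exact value of $\rho(\mathcal M)$ and the case of unknown $\Sigma$ remain open.

## A Appendix

Throughout, $C$ denotes a positive absolute constant that may change from line to line.

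### A.1 Proof of Lemma 2.1

For smooth $g$, Stein's identity gives $S=E[G_g]$. Every $g\in\mathcal M$ is a bounded almost everywhere limit of smooth members of $\mathcal M$, so (i) follows by dominated convergence.

For (ii), the complement of $\Omega$ is an algebraic set of codimension at least two, and so has capacity zero. Hence there are $\chi_k\in C_c^\infty(\Omega)$ with $0\le\chi_k\le1$, $\chi_k\to1$ almost everywhere and $E|\nabla\chi_k|^2\to0$. With $Z=Y-\xi$, Stein's identity for $\chi_k^2F$ gives
$$0\le E[\chi_k^2G]=E[\chi_k^2(2F\cdot Z-|F|^2)]-4E[\chi_kF\cdot\nabla\chi_k].$$
By the Cauchy-Schwarz inequality, $E|\chi_kF|^2$ is bounded, so $E|F|^2<\infty$. The right side therefore tends to the saving. Fatou's lemma completes the proof. $\square$

### A.2 Proofs of Theorem 2.1 and Proposition 4.1

We use the relation between Bayes risk and Fisher information due to Brown (1971).

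**Lemma A.1.** *Let $\mathcal C=\mathcal R_1$ or $\mathcal M$, and let $1\le k\le r$. Put $J_k=\prod_{i\le k}\sigma_i^{\nu-1}\prod_{i<j\le k}(\sigma_j^2-\sigma_i^2)$. Every compactly supported Lipschitz function $v$ on $\{0\le\sigma_1\le\dots\le\sigma_k\}$ satisfies*
$$\rho(\mathcal C)\int G^*_{\mathcal C}\,v^2J_k\,\mathrm d\sigma\le4\int|\nabla v|^2J_k\,\mathrm d\sigma,\tag{A.1}$$
*where $G^*_{\mathcal C}$ is formed from the $k$ eigenvalues $\ell_i=\sigma_i^2$, with the same $\nu$.*

*Proof.* Suppose that (1.2) holds with $\rho\ge0$. Under a prior density $\pi$, the average saving of any estimator is at most
$$E\big|E[X-\Theta\mid X]\big|^2=E\big|E[\nabla\log\pi(\Theta)\mid X]\big|^2\le E|\nabla\log\pi(\Theta)|^2.$$
Let $u$ be a compactly supported Lipschitz function on the space of $Y$, with $\int u^2=1$. Take $\xi=t\Xi$, where $\Xi$ has density $u^2$, and independently take $\Theta\mathbf 1_n/\sqrt n\sim\mathcal N_p(0,t^4I)$. The bound becomes $4t^{-2}\int|\nabla u|^2+pt^{-4}$.

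For smooth $g\in\mathcal C$, the function $g_t(\ell)=t^{-2}g(\ell/t^2)$ also belongs to $\mathcal C$. For fixed $\Xi$,
$$t^2S(\Theta,\widehat\Theta_{g_t})=E[G_g(\Xi+Z/t)]\to G_g(\Xi)\qquad(t\to\infty).$$
Fatou's lemma gives $\rho\int G^*_{\mathcal C}u^2\le4\int|\nabla u|^2$. Since $J_r$ is the Jacobian of the singular value decomposition, this proves the case $k=r$.

For $k<r$, apply that case to $v(\sigma_1,\dots,\sigma_k)\,v_0(\sigma_{k+1}/t,\dots,\sigma_r/t)$, where $v_0\not\equiv0$ is smooth and compactly supported in the set of positive increasing vectors. As $t\to\infty$, the Jacobian factorizes up to a factor tending uniformly to one, and the derivatives of the second factor are $O(1/t)$.

If $g\in\mathcal R_1$, or if $g\in\mathcal M$ is smooth with compact support, then $G_g$ tends to its value for the first $k$ eigenvalues. These functions suffice to compute $G^*_{\mathcal C}$, so Fatou's lemma gives (A.1). $\square$

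*Proof of Theorem 2.1.* Take $k=1$. The choice $a=\alpha\nu/\ell_1$ with $\alpha\to\infty$ shows that $G^*_{\mathcal R_1}\ge\nu^2/\ell_1$. Hence
$$\rho(\mathcal R_1)\,\nu^2\int_0^\infty v^2\sigma^{\nu-3}\,\mathrm d\sigma\le4\int_0^\infty (v')^2\sigma^{\nu-1}\,\mathrm d\sigma.$$
If $\nu\le2$ and $v(0)\neq0$, the left integral diverges, so $\rho(\mathcal R_1)=0$. If $\nu\ge3$, the sharpness of the constant in Hardy's inequality gives $\rho(\mathcal R_1)\nu^2\le(\nu-2)^2$. The other inequalities follow from the inclusions. $\square$

*Proof of Proposition 4.1.* Take $k=2$, and put $\delta=\sigma_2-\sigma_1$ and $J_0=\sigma_1\sigma_2(\sigma_2^2-\sigma_1^2)$. Let $u=u_0(\sigma_1)u_0(\epsilon\log(1/\delta))$, where $u_0\not\equiv0$ is smooth and supported in $[1,2]$. As $\epsilon\to0$, $\int u^2\delta^{-2}J_0$ is of order $1/\epsilon$, while $\int|\nabla u|^2J_0\to0$. Fix $\epsilon$ so that
$$\int u^2\delta^{-2}J_0>18\int|\nabla u|^2J_0.\tag{A.2}$$

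For large $\nu$, the values $g_1=\nu/\ell_1-2/(\ell_2-\ell_1)$ and $g_2=\nu/\ell_2+2/(\ell_2-\ell_1)$ satisfy $g_1>g_2>0$ throughout the support of $u$. Interpolating them by a smooth $g\in\mathcal M$ with $g'(\ell_i)=0$ gives
$$G^*_{\mathcal M}\ge\nu^2T+\frac{4(\ell_1+\ell_2)}{(\ell_2-\ell_1)^2}\ge\nu^2T+2\delta^{-2}.$$
For $v=(\sigma_1\sigma_2)^{-(\nu-2)/2}u$, integration by parts gives
$$4\int|\nabla v|^2J_2=\int\{4|\nabla u|^2+(\nu-2)^2Tu^2\}J_0.$$
If $\rho(\mathcal M)=\rho_\nu$, the terms containing $T$ cancel in (A.1). Since $\rho_\nu\ge1/9$, what remains contradicts (A.2). $\square$

### A.3 The larger eigenvalues

In Sections A.3 to A.5, $\nu$ is large. The symbol $o(\nu K)$ denotes a quantity bounded in absolute value by $\epsilon_\nu\nu K$, where $\epsilon_\nu\to0$ depends on $\nu$ alone. In particular, it is uniform in $r$, $\boldsymbol\ell$ and $g$.

In Sections A.3 and A.4 we assume that
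$$K/2\le T_2\le2^7K.\tag{A.3}$$
Then $U(t)\le CK$ for $t\ge1$, and at most $CK$ eigenvalues lie below $2$.

For $g\in\mathcal R$, the function $\psi$ is nonnegative, nondecreasing and concave. Moreover $\ell\psi'\le\psi$, the function $\ell^2\psi'$ is nondecreasing, and $|D^j\psi|\le C\psi$ for $j\le s$. These properties hold for $\ell$ and for $\ell/(\ell+\alpha)$, and they pass to nonnegative combinations.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(0,1]$ and $\chi=1$ on $[2,\infty)$. We have $\psi(\ell)\le\psi_i\max(1,\ell/\ell_i)$ and
$$\int_1^\infty\max(1,\ell/\ell_i)^2\kappa(\ell/\ell_i)\frac{\mathrm d\ell}\ell\le C\min(1,\ell_i).$$
Hence, for $h=\psi-(\nu-2)$,
$$\Pi(\chi\psi)\le C\tau\|\psi\|^2,\qquad \Pi(\chi h)\le C\tau\sum_i\frac{\nu^2+h_i^2}{\max(1,\ell_i)}.\tag{A.4}$$

**Lemma A.2.** *Under (A.3), uniformly in $f\in\mathcal H$,*
$$\Gamma(h^H)\ge\rho_\nu\{2\Lambda(f)-(1-2/\nu)Q(f)\}-o(\nu K).$$

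*Proof.* We use $Q$ and $\Pi$ also for the associated bilinear forms. The maximizer in (3.2) satisfies
$$Q(\hat f,f)=\Lambda(f)\quad\text{for all }f\in\mathcal H.\tag{A.5}$$
Write $\hat Q=Q(\hat f)$, which is the maximum value in (3.2). Put $\hat\Pi=\Pi(\hat f)$ and $\bar K=K+\hat Q/\nu^2$.

*Step 1: local bounds.* Let $t$ range over $1,2,4,\dots$, and put $I_t=\{i:t\le\ell_i<2t\}$ and $w_t=tw(t)$. At most $Cw_t$ eigenvalues lie in $[t/4,8t]$. Only nonempty blocks $I_t$ will matter, and for these $w_t\ge1/C$. Since $|D\log w|\le3$, Sobolev's inequality in the variable $\log\ell$ gives
$$\sup_{[t/4,8t]}|D^jf|\le C\Big\{\frac{t\,\Pi(f)}{\tau w_t}\Big\}^{1/2},\qquad j\le s-1.\tag{A.6}$$

*Step 2: leverages.* Define $e_i\in\mathcal H$ by $Q(e_i,f)=f_i$, and put $\lambda_i=e_i(\ell_i)/\ell_i=Q(e_i)/\ell_i$. Note that $e_i=0$ if $\ell_i\le1$.

The sum $\sum_{i\in I_t}\lambda_i$ is the squared Hilbert-Schmidt norm of the map $f\mapsto(f_i/\sqrt{\ell_i})_{i\in I_t}$ on $(\mathcal H,Q)$. This map has operator norm at most one. Divide $[\log t,\log2t]$ into $J$ equal intervals, and replace $f$ on each by its Taylor polynomial of degree $s-2$ in $\log\ell$. The resulting map has rank at most $sJ$. By (A.6), it differs from the original by at most $CJ^{1-s}\tau^{-1/2}$ in operator norm.

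The $j$th singular value is therefore at most $\min(1,Cj^{1-s}\tau^{-1/2})$. Since $\tau^{-1}\le\nu^2$,
$$\sum_{i\in I_t}\lambda_i\le C\tau^{-1/(2s-2)}\le C\nu^{1/120}=Cd.\tag{A.7}$$

*Step 3: counting eigenvalues.* Put $m_t=tU(t)$, so that $|I_t|\le3m_t$. Let $f=\chi\ell/(\ell+t)$. All its divided differences are nonnegative. Keeping only the eigenvalues that are at least $2$ gives $\Lambda(f)\ge t\{U(t)-CK/t\}_+^2$.

On the other hand, (A.4) and (A.5) give $\Lambda(f)^2\le\hat Q\,Q(f)\le C\hat QU(t)$. So either $m_t\le CK$ or $m_t^3\le Ct\hat Q$. Together with $m_t\le CKt$, this yields
$$m_t\le C(\nu^2\bar Kt)^{1/3},\qquad m_t\le C\nu^{1/3}(\bar Kt)^{2/3},\tag{A.8}$$
where the second bound is a geometric mean of the first and of $m_t\le C\bar Kt$.

*Step 4: the cost of tuning.* The forms $Q$ and $\Lambda$ are continuously differentiable in $\boldsymbol\ell$, in operator norm. Hence so is $\hat f$. Let $\delta_i=\ell_i\,\partial/\partial\ell_i$ act on these forms. Differentiating (A.5) and substituting in (2.2) gives
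$$\Gamma(h^H)=\hat Q+\hat\Pi+4\sum_i\ell_i^{-1}\{(\delta_i\Lambda)(e_i)-(\delta_iQ)(\hat f,e_i)\},\tag{A.9}$$
where
$$(\delta_iQ)(\hat f,e_i)=\ell_i^{-1}(\hat f\,De_i)(\ell_i)+\ell_i^{-1}\{(D\hat f-\hat f)e_i\}(\ell_i)+(\delta_i\Pi)(\hat f,e_i).$$
Let $E_1$ be the contribution of $\delta_i\Lambda$ to the sum in (A.9). Let $E_2,E_3,E_4$ be the contributions of the three terms just displayed.

*The term $E_1$.* For $i\in I_t$ and every $j$,
$$|\delta_i f[i,j]|\le C\{tQ(f)\}^{1/2}\,\frac{1+(\tau w_t)^{-1/2}}{t+\ell_j}.$$
When $\ell_j\in[t/4,8t]$, this follows from the bound on $f''$ given by (A.6). Otherwise it follows from (A.6), the inequality $|f_j|\le\{\ell_jQ(f)\}^{1/2}$ and the formula
$$\delta_if[i,j]=\frac{Df(\ell_i)}{\ell_i-\ell_j}-\frac{\ell_i(f_i-f_j)}{(\ell_i-\ell_j)^2}.$$
Take $f=e_i$. We have $\sum_{i\in I_t}\lambda_i^{1/2}\le C(d|I_t|)^{1/2}$ and $|I_t|\le C\min(m_t,w_t)$. With (A.8) and $\tau^{-1/2}\le\nu^{2/3}$, this gives
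$$|E_1|\le Cd^{1/2}\sum_t\frac{m_t}t\,(m_t^{1/2}+\tau^{-1/2})\le Cd^{1/2}\nu\bar K^{2/3}.$$

*The term $E_2$.* Let $\beta\ge0$ be a smooth bump, dilated from a fixed one, equal to one on $[t,2t]$ and supported in $[t/2,4t]$. A divided difference of $\beta\hat f$ vanishes unless one of its arguments lies in $[t/2,4t]$. If the other argument is $\ell_j$, the divided difference is at most $C(t\hat\Pi/\tau)^{1/2}/(t+\ell_j)$ in absolute value, by (A.6). Thus
$$\Lambda(\beta\hat f)\le Cw_tK(t\hat\Pi/\tau)^{1/2},\qquad |\Pi(\hat f,\beta\hat f)|\le C\hat\Pi.$$
Equation (A.5) with $f=\beta\hat f$ now gives
$$w_t^{-1}\sum_{i\in I_t}\hat f_i^2\le CKt(t\hat\Pi/\tau)^{1/2}+Ct\hat\Pi.$$
Applying (A.6) to $e_i$, and then (A.7), we obtain
$$|E_2|\le C\Big(\frac d\tau\Big)^{1/2}\sum_t\frac1t\Big(w_t^{-1}\sum_{i\in I_t}\hat f_i^2\Big)^{1/2}\le C\Big(\frac d\tau\Big)^{1/2}\{K^{1/2}(\hat\Pi/\tau)^{1/4}+\hat\Pi^{1/2}\}.$$

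*The terms $E_3$ and $E_4$.* From (A.6) and (A.7), $|E_3|\le Cd(\hat\Pi/\tau)^{1/2}$. Write $\Pi=\sum_i\Pi_i$ according to the summands of $w$. Applying $\delta_i$ multiplies the $i$th summand by a factor of absolute value at most four. Hence
$$|E_4|\le4\sum_i\{\Pi_i(\hat f)\lambda_i/\ell_i\}^{1/2}\le C(d\hat\Pi)^{1/2}.$$

*Conclusion.* Young's inequality gives
$$4\sum_{j=1}^4|E_j|\le\hat\Pi+C\nu\{d^{1/2}\bar K^{2/3}+d^{5/3}K^{2/3}+d^3\}\le\hat\Pi+C\nu\bar K^{5/6}.$$
Since $\nu\bar K^{5/6}\le K^{-1/6}(\nu K+\hat Q/\nu)$, equation (A.9) implies
$$\Gamma(h^H)\ge(1-1/\nu)\hat Q-o(\nu K).$$
Finally, $\hat Q\ge2a\Lambda(f)-a^2Q(f)$ for every real $a$. Take $a=\rho_\nu/(1-1/\nu)$, which is at most $1-2/\nu$. $\square$

### A.4 The lowest cluster

**Lemma A.3.** *Assume (A.3) and $\ell_1\notin(1/2,2)$. Suppose that $\log(\ell_{j+1}/\ell_j)\le2K^{-3}$ for $j<q$, and that $\log(\ell_{q+1}/\ell_q)\ge K^{-3}$ if $q<r$. Then, almost everywhere on this set, $h^{(q)}$ satisfies*
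$$G\ge\rho_\nu G^*_{\mathcal R}+\nu T_2/2.$$

*Proof.* Fix $g\in\mathcal R$ and put $h=\psi-(\nu-2)$. We shall show that
$$\Gamma(h)\le\rho_\nu^{-1}\Gamma(h^{(q)})+\frac{4(\nu-1)}{\ell_1}+3\nu T_2+o(\nu K).\tag{A.10}$$
By (3.1), this gives $G\ge\rho_\nu\{G_g+(\nu-4)T_2-o(\nu K)\}$. The lemma then follows from $T_2\ge K/2$.

By (A.4), $\Pi(\chi h)\le\nu^{-1}\sum_jh_j^2/\max(1,\ell_j)+o(\nu K)$. Apply Lemma A.2 with $f=\chi h$, and use $1-1/\nu-(1-2/\nu)\chi^2\ge(1-1/\nu)(1-\chi)$. This gives
$$\Gamma(h)-\rho_\nu^{-1}\Gamma(h^H)\le2\Lambda((1-\chi)h)-\sum_j(1-\chi_j)\Big(\frac1{\ell_j}-\frac1\nu\Big)h_j^2+o(\nu K).\tag{A.11}$$
If $\ell_1\ge2$, the right side is $o(\nu K)$, and (A.10) holds.

From now on let $\ell_1\le1/2$. At most $CK$ eigenvalues lie below $2$, so the assumption on the gaps forces
$$q\le CK,\qquad \ell_q/\ell_1\le1+CK^{-2},\qquad \ell_q<1.$$
Therefore $h_i^Hh_i^L=0$ for every $i$, and $\Gamma(h^{(q)})=\Gamma(h^H)+\Gamma(h^L)$.

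*Eigenvalues outside the cluster.* Since $h$ and $\chi$ are nondecreasing, for $i\le j$,
$$((1-\chi)h)[i,j]=(1-\chi_j)h[i,j]-h_i\chi[i,j]\le(1-\chi_j)h[i,j]+|h_1|\chi[i,j].$$
Here $\chi[i,j]$ vanishes unless $\ell_i<2$ and $\ell_j>1$, and it is then at most $C/\ell_j$. So $\sum_{i\le j}\chi[i,j]\le CK^2$.

Let $j>q$ with $\ell_j<2$. Then $j\le CK$, and concavity gives
$$h[i,j]\le h[1,j]\le2K^3(|h_j|+|h_1|)/\ell_j\qquad(i\le j).$$
Consequently
$$4\sum_{i\le j}h[i,j]-\frac{h_j^2}{2\ell_j}\le\frac{C(K^8+K^4|h_1|)}{\ell_j}.$$
The sum over these $j$ is at most $C(K^9+K^5|h_1|)$. Inside the cluster, $h[i,j]\le\psi'(\ell_1)$. The right side of (A.11) is thus at most $A+o(\nu K)$, where
$$A=4N\psi'(\ell_1)-\sum_{j\le q}\Big(\frac1{\ell_j}-\frac1\nu\Big)h_j^2+CK^5|h_1|.$$

*The case $q=1$.* From $\ell_1\psi'(\ell_1)\le\nu-2+h_1$ and $\ell_1\le1/2$,
$$A\le\frac{4(\nu-1)-(h_1-2)^2}{\ell_1}+\frac{h_1^2}\nu+CK^5|h_1|\le\frac{4(\nu-1)}{\ell_1}+CK^{10}.$$
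Since $\nu K=K^{13}$, this proves (A.10).

*The case $q\ge2$.* Now $q/\ell_1\le CT_2\le CK$, so $N/\ell_1\le CK^2$. Put $x=\min\{1,\ell_1\psi'(\ell_1)/\nu\}$. Then
$$x\nu/\ell_1\le\psi'(\ell_1)\le(x\nu+|h_1|)/\ell_1.$$
Because $\ell^2\psi'$ is nondecreasing, $\psi'\ge(1-CK^{-2})x\nu/\bar\ell$ on $[\ell_1,\ell_q]$. Therefore
$$\sum_{j\le q}h_j^2\ge\frac1q\sum_{i<j\le q}(h_j-h_i)^2\ge(1-CK^{-2})\,\nu x^2y.$$
Using also $CK^5|h_1|\le K^{-2}h_1^2+CK^{12}$, we get
$$A\le\frac\nu{\bar\ell}\{(1+CK^{-2})4Nx-(1-CK^{-2})x^2y\}+CK^{12}\le\frac\nu{\bar\ell}M(y)+o(\nu K),\tag{A.12}$$
where
$$M(y)=\max_{0\le x\le1}(4Nx-x^2y)=\begin{cases}4N-y,&y\le2N,\\4N^2/y,&y\ge2N.\end{cases}$$

Next we compute $\Gamma(h^L)$. Since $\sum_i(h^L_i)^2=\nu y\varphi^2\le2N\nu$, the pairs $i\le q<j$ contribute at most
$$CK^3T_2\sum_i|h_i^L|\le CK^{11/2}\nu^{1/2}=o(\nu K)$$
in absolute value. The derivatives of $\bar\ell$ in the denominators cancel, because $\sum_{i\le q}(\ell_i-\bar\ell)=0$. Hence (2.2) gives
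$$\Gamma(h^L)=\frac\nu{\bar\ell}M_0(y)+o(\nu K),\qquad M_0=4(N-1)\varphi+8y\varphi'-y\varphi^2.\tag{A.13}$$
As $|M_0|\le CN$, the same formula holds for $\rho_\nu^{-1}\Gamma(h^L)$.

We claim that
$$M-M_0\le4+3(q-1).\tag{A.14}$$
For $q\ge4$, $\varphi$ is the maximizer in the definition of $M$. So $M-M_0=4\varphi-8y\varphi'\le12$.

For $q=2,3$, the inequality $M(y)(y+2N)\le9N^2$ gives $M\le9N\varphi/2$. Direct substitution gives $M_0=(2N-12)\varphi+(2N+8)\varphi^2$. Hence
$$M-M_0\le\frac{(5N/2+12)^2}{8N+32},$$
which is less than $7$ for $N=3$ and less than $10$ for $N=6$. This proves (A.14).

Finally, $4\nu/\bar\ell\le4(\nu-1)/\ell_1+CK$ and $(q-1)/\bar\ell\le(1+CK^{-2})T_2$. So (A.12), (A.13) and (A.14) give (A.10). $\square$

### A.5 Proof of Theorem 3.1

We use a vector field version of the IMS localization formula (see Simon, 1983). Let $F=\sum_a\phi_a^2F_a$ be a locally finite sum with $\sum_a\phi_a^2=1$, and let $G_a$ correspond to $F_a$. Then
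$$G=\sum_a\{\phi_a^2G_a+\phi_a^2|F_a-F|^2+4\phi_a\nabla\phi_a\cdot(F_a-F)\}\ge\sum_a\phi_a^2G_a-4\sum_a|\nabla\phi_a|^2.\tag{A.15}$$

Take $a=(k,q)$ and $\phi_a=\eta_k\zeta_q$. The field is locally Lipschitz on $\Omega$, because $\eta_k$ vanishes near the jump of the indicator in $h^{(q)}(2^{-k}\boldsymbol\ell)$. Where $\phi_a\ne0$, the vector $2^{-k}\boldsymbol\ell$ satisfies the assumptions of Lemma A.3. Both $G^*_{\mathcal R}$ and $T_2$ are homogeneous of degree $-1$ in $\boldsymbol\ell$, so rescaling gives $G_a\ge\rho_\nu G^*_{\mathcal R}+\nu T_2/2$ there.

It remains to bound the gradients with respect to $Y$. The vectors $\nabla\log\ell_i$ are orthogonal, with squared lengths $4/\ell_i$. Hence $|\nabla\log T_2|^2\le4T_2$. Where $\gamma_2$ varies and $\gamma_1\ne0$, we have $1/\ell_1\le CT_2$. It follows that $\sum_k|\nabla\eta_k|^2\le CT_2$.

The $\theta_j$ are spherical coordinates of the unit vector $(\zeta_q)$, and $\theta_j$ varies only where $\ell_{j+1}\le C\ell_j$. Thus
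$$\sum_q|\nabla\zeta_q|^2\le\sum_j|\nabla\theta_j|^2\le CK^6T_2=C\nu^{1/2}T_2.$$
Now (A.15) gives
$$G\ge\rho_\nu G^*_{\mathcal R}+(\nu/2-C\nu^{1/2})T_2\ge\rho_\nu G^*_{\mathcal R}$$
for $\nu\ge\nu_0$. Lemma 2.1 and Theorem 2.1 complete the proof. $\square$

### A.6 Proof of Theorem 4.1

By enlarging $C_0$, we may assume that $\nu$ is large. Put $z_j=e^{\mathrm i\vartheta}\ell_j$ and $\Phi(z)=\sum_j(z-\bar z_j)^{-1}$, and write $\Phi=u-\mathrm iv$ with $u,v$ real. Define
$$P=\sum_j\ell_j|\Phi(z_j)|^2,\qquad P_0=\sum_j\ell_ju(z_j)^2,\qquad V=-\operatorname{Re}\sum_jz_j\Phi(z_j)^2.$$

*Step 1: the saving.* Holding the $z_j$ fixed, let $f(\ell)=2\ell u(e^{\mathrm i\vartheta}\ell)$. Then (4.1) is $h_i=f_i$, and
$$f[i,k]=-2\operatorname{Re}\sum_j\frac{\bar z_j}{(z_i-\bar z_j)(z_k-\bar z_j)},\qquad\sum_{i,k}f[i,k]=2V.$$
The term $j=i$ in (4.1) is identically zero, so $\partial h_i/\partial\ell_i=f'(\ell_i)-\cos\vartheta/(2\ell_i\sin^2\vartheta)$. Hence
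$$\Gamma(h)=4V-4P_0+2\sum_if'(\ell_i)-2T\cos\vartheta/\sin^2\vartheta.$$
Moreover,
$$\sum_if'(\ell_i)=-\sum_{i,j}\frac{z_i+\bar z_j}{(z_i-\bar z_j)^2}=2\int_0^\infty t\Big|\sum_j\sqrt{z_j}\,e^{\mathrm itz_j}\Big|^2\mathrm dt-\sum_{i,j}\frac1{(\sqrt{z_i}+\sqrt{\bar z_j})^2}.$$
The last sum is at most $\sum_j(2j-1)/\ell_j\le B/\nu$ in absolute value. Since $\nu^2T\le B$ and $(\nu\vartheta)^{-2}=\vartheta$,
$$G\ge\nu^2T+4V-4P_0-C\vartheta B.\tag{A.16}$$

*Step 2: subharmonicity.* On the real line, $v/\pi$ is the sum of the Poisson kernels of the points $z_j$. The function $z\Phi(z)^2$ is bounded and analytic in the upper half-plane. Hence
$$V=-\frac1\pi\int t(u^2-v^2)v\,\mathrm dt,\qquad P\le\frac1\pi\int|t|(u^2+v^2)v\,\mathrm dt.$$
Cauchy's theorem gives $\int t\Phi^3\,\mathrm dt=0$, so $\int t(3u^2-v^2)v\,\mathrm dt=0$. This is a weighted form of the cubic identity for the Hilbert transform used for free Fisher information (Voiculescu, 1993). It follows that
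$$P-2V\le\frac2\pi\int_{-\infty}^0|t||\Phi|^2v\,\mathrm dt\le C\vartheta\int_0^\infty tU(t)^3\,\mathrm dt.$$

Let $N_0(t)=\#\{j:\ell_j\le t\}$, so that $tU(t)=\int_0^\infty N_0(tx)(1+x)^{-2}\mathrm dx$. Minkowski's inequality gives
$$\int_0^\infty tU^3\,\mathrm dt\le\Big(\int_0^\infty\frac{x^{1/3}\,\mathrm dx}{(1+x)^2}\Big)^3\int_0^\infty\frac{N_0(t)^3}{t^2}\,\mathrm dt\le C\sum_j\frac{j^2}{\ell_j}\le CB.$$
Thus $2V\ge P-C\vartheta B$. Since also $|V-(P-2P_0)|\le\vartheta P$, we obtain
$$4P_0\le P+C\vartheta(P+B).\tag{A.17}$$
Substituting both bounds in (A.16) gives
$$G\ge\nu^2T+P-C\vartheta(P+B).\tag{A.18}$$

*Step 3: the oracle.* The numbers
$$k_{ij}=2\operatorname{Re}\frac{z_i}{z_i-\bar z_j}=1+\frac{\ell_i^2-\ell_j^2}{|z_i-\bar z_j|^2}$$
satisfy the conditions of Lemma 2.2, and $k_{ii}=1$. Since $\sum_iu(z_i)=0$, that lemma and the triangle inequality give
$$(G^*_{\mathcal M})^{1/2}\le(\nu^2T+4P_0)^{1/2}+2\vartheta P^{1/2}.$$
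By (A.17), $G^*_{\mathcal M}\le(1+C\vartheta)(\nu^2T+P)+C\vartheta B$. With (A.18), this yields
$$G\ge(1-C\vartheta)G^*_{\mathcal M}-C\vartheta B.$$

It remains to show that $B\le CG^*_{\mathcal M}$. Holding the $\ell_j$ fixed, take $g(\ell)=(\nu-2)/\ell+U(\ell)$, which is a limit of members of $\mathcal R$. For $f(\ell)=\ell U(\ell)$ we have $f'\ge0$ and
$$\sum_{i,k}f[i,k]=\|f\|^2=\sum_j\ell_jU(\ell_j)^2.$$
Hence $\Gamma(f)\ge\|f\|^2\ge\sum_jj^2/(4\ell_j)$. Therefore $G^*_{\mathcal M}\ge(\nu-2)^2T+\sum_jj^2/(4\ell_j)\ge B/C$. Lemma 2.1 completes the proof. $\square$
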